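\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\chop}{{}^{\frown}}
\newcommand{\s}{\diamond}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\V}{\mathbb{V}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\ct}[1]{\langle #1\rangle}
\newcommand{\pr}[1]{#1{\downarrow}}
\newcommand{\gimp}{\Rightarrow_{<}}
\newcommand{\Seg}{\mathit{Seg}}
\newcommand{\Hist}{\mathit{Hist}}
\newcommand{\In}{\mathit{In}}
\newcommand{\Bd}{\mathit{Bd}}
\newcommand{\Id}{\mathit{Id}}
\newcommand{\Upd}{\mathit{Sb}}
\newcommand{\true}{\mathit{true}}
\newcommand{\lst}{\mathit{list}}
\newcommand{\fset}{\mathit{set}}
\newcommand{\rn}[1]{\textup{\texttt{#1}}}
\newcommand{\Rule}[3]{\rn{#1}\ \dfrac{#2}{#3}}

\begin{document}

\title{A Sound and Relatively Complete Sequent Calculus for Trace Formula Implication}
\author{Claude}
\date{Autonomous unpublished manuscript}
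\titlerunning{A Relatively Complete Calculus for Trace Formula Implication}
\institute{}
\maketitle

\begin{abstract}
Trace formulas with chop and least fixed points specify the finite traces of
recursive programs over integer variables. Verification with them depends on
proving that one formula implies another. Heidler and H\"ahnle gave a sound
sequent calculus for this task and left completeness open. We give a finitary
sequent calculus that is sound, and complete relative to first-order
arithmetic. It admits arbitrary closed trace formulas on both sides, including
nested and unguarded fixed points. Two further rules extend completeness to free
recursion variables. The logic is unchanged: sequents carry first-order
annotations, and only these are ever cut. For closed formulas, all rules but one
are schematic, meaning that they inspect predicates and relations only through
universal, equality-free side conditions. The exception introduces a ghost
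variable, and one application of it suffices. Some exception is necessary: no
sound calculus given by a recursively enumerable set of schematic rules is
complete, even with an oracle for its side conditions.
\end{abstract}

\section{Introduction}

A completeness theorem for a program logic identifies what is left to prove
after the rules of the logic have done their work. For Hoare logic, Cook's
theorem \cite{Cook78} says that only first-order facts about the data are left.
A specification of whole execution traces says more than a pre- and a
postcondition. Can reasoning about such specifications still be reduced, by
finite derivations, to first-order facts?

Gurov \& H\"ahnle \cite{GH} introduced a logic of \emph{trace formulas} in which
every program $S$ of the recursive language \texttt{Rec} has a strongest formula
$\mathit{stf}(S)$, denoting exactly its finite traces. Their calculus for
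judgments $S:\Phi$ is sound and complete, provided that an oracle decides
implication between trace formulas. This oracle does a great deal. Since $S:\Phi$
holds iff $\mathit{stf}(S)$ implies $\Phi$, it could answer the original
verification question by itself.

Heidler \& H\"ahnle \cite{HH} set out to replace the oracle by a sequent calculus.
They proved soundness of rules for unfolding, fixed point induction, contracts,
and synchronization of fixed point formulas. Their calculus is incomplete, and
they name two obstacles. It does not follow the state through an unbounded
number of iterations, as goals like $\true\chop\Phi$ require. Also, its
induction rule needs the recursions on both sides to be aligned, and general
realignment runs into the inclusion problem for context-free grammars.

We solve the completeness problem with a different set of rules for the same
logic, over finite traces and integer variables. The results are as follows.
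\begin{enumerate}
\item The calculus is sound (Theorem~\ref{th:sound}). Relative to first-order
  arithmetic, it derives every valid sequent of closed trace formulas
  (Theorem~\ref{th:closed}). The derivation uses one ghost variable and
  quadratically many distinct sequents, and it has no cut on a trace formula.
\item With two more rules, relative completeness extends to free recursion
  variables constrained by inclusions (Theorem~\ref{th:open}). This covers every
  valid sequent in the language of the base calculus of \cite{HH}.
\item The ghost rule cannot be traded for more rules of the usual kind. No sound,
  recursively enumerable set of rule schemata with universal, equality-free side
  conditions is complete (Theorem~\ref{th:nogo}). Unfolding, fixed point
  induction, and synchronization are rules of this kind.
\end{enumerate}
Completeness has to be relative, because the valid sequents are not recursively
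enumerable. The main idea is never to match two fixed points against each other.
Each formula is compared with a \emph{contract}, a first-order relation between
the first and last state of a trace. Once a ghost variable records the history,
these two states determine the trace, so contracts lose no information.

Section~\ref{sec:logic} recalls trace formulas. Section~\ref{sec:calculus}
presents the calculus, and Section~\ref{sec:ext} extends it to free recursion
variables. Section~\ref{sec:limits} contains the impossibility result. Related
work is discussed in Section~\ref{sec:related}, and Section~\ref{sec:concl}
concludes. The longer proofs are given in full in the appendices.

\section{Trace Formulas}
\label{sec:logic}

Fix a finite, non-empty set of program variables (Remark~\ref{rem:inf} deals with
infinite sets). A \emph{state} assigns an integer to each of them. A \emph{trace}
is a non-empty finite sequence of states. The \emph{segments} of a sequence
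$\sigma=s_0\cdots s_n$ are the sequences $s_i\cdots s_j$ with $0\le i\le j\le n$.
They form the finite set $\Seg(\sigma)$. A segment is \emph{proper} if it is
shorter than $\sigma$.

\begin{definition}[Trace Formulas \cite{GH,HH}]
Trace formulas are generated by
\[
\Phi ::= p \mid R \mid X \mid \Phi\land\Phi \mid \Phi\lor\Phi \mid
\Phi\chop\Phi \mid \mu X.\Phi ,
\]
with state predicates $p$, binary relations $R$ on states, and recursion
variables $X$. A \emph{valuation} $\V$ assigns a set of traces to each recursion
variable. Conjunction and disjunction denote intersection and union, and
\begin{align*}
\sem{p}_\V&=\{s_0\cdots s_n\mid s_0\models p\}, \qquad
\sem{R}_\V=\{s\,s'\mid R(s,s')\}, \qquad \sem{X}_\V=\V(X),\\
\sem{\Phi_1\chop\Phi_2}_\V&=\{s_0\cdots s_n\mid \exists k.\
  s_0\cdots s_k\in\sem{\Phi_1}_\V \text{ and } s_k\cdots s_n\in\sem{\Phi_2}_\V\},\\
\sem{\mu X.\Phi}_\V&=\textstyle\bigcap\{\gamma\mid
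  \sem{\Phi}_{\V[X\mapsto\gamma]}\subseteq\gamma\}.
\end{align*}
\end{definition}

The relations include the identity $\Id$ and the relation $\Upd_x^a$ of the
assignment $x:=a$. Chop binds more strongly than $\land$ and $\lor$. All
operators are monotone, so $\mu$ denotes a least fixed point.

\begin{example}\label{ex:fac}
The factorial procedure studied in \cite{HH} is described by
\[
\Phi_m\equiv\mu X.\big((x=1\land \Id\chop\Id)\lor
(x\neq1\land \Id\chop\Upd_y^{y*x}\chop\Upd_x^{x-1}\chop\Id\chop X)\big).
\]
Our running example is that $x\ge5$ and $\Phi_m$ together imply
$\true\chop(x=5)$. The witnessing state occurs in the middle of a recursion of
unknown depth.
\end{example}

Throughout, \emph{first-order} refers to the structure $(\mathbb Z,+,\cdot,<)$.
If a predicate or relation in use is not definable there, it is added as a
primitive symbol. Every first-order formula over the program variables of one
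state or two states counts as a predicate or a relation. We write
$\models\varphi$ if $\varphi$ is true for all values of its free variables. We use
the following standard fact \cite[Ch.~14]{Rogers67}: \emph{a relation on the
integers that is decidable with oracles for finitely many first-order definable
relations is itself first-order definable.}

Two elementary properties of the semantics are needed later.

\begin{lemma}[Locality]\label{lem:local}
For every trace $\sigma$, the set $\sem{\Phi}_\V\cap\Seg(\sigma)$ is determined
by $\sigma$ and the sets $\V(X)\cap\Seg(\sigma)$ with $X$ free in $\Phi$. It can
be computed from them, given oracles for the predicates and relations in $\Phi$.
\end{lemma}

\begin{proof}
Let $S=\Seg(\sigma)$ and use induction on $\Phi$. Atoms, $\land$, and $\lor$ are
immediate. For chop, both pieces of a member of $S$ are again in $S$.

For $\mu X.\Phi$, let $f(\gamma)=\sem{\Phi}_{\V[X\mapsto\gamma]}$. By induction,
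$f(\gamma)\cap S=g(\gamma\cap S)$ for a monotone map $g$ on the subsets of $S$,
computable from the given data. Let $M_f$ and $M_g$ be the least fixed points.
The set $M_f\cap S$ is a fixed point of $g$, so it contains $M_g$. The union of
$M_g$ with the complement of $S$ is a pre-fixed point of $f$, so it contains
$M_f$. Hence $M_f\cap S=M_g$, which finite iteration of $g$ computes. \qed
\end{proof}

\begin{lemma}[No Trace Supports Itself]\label{lem:self}
Let $M=\sem{\mu X.\Phi}_\V$ and $\sigma\in M$. Then
$\sigma\in\sem{\Phi}_{\V[X\mapsto M\setminus\{\sigma\}]}$.
\end{lemma}

\begin{proof}
By monotonicity, $\sem{\Phi}_{\V[X\mapsto M\setminus\{\sigma\}]}\subseteq M$. If
this set missed $\sigma$, then $M\setminus\{\sigma\}$ would be a pre-fixed point
smaller than $M$. \qed
\end{proof}

\section{A Relatively Complete Calculus for Trace Formula Consequence}
\label{sec:calculus}

\subsection{Sequents}

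Derivations may use \emph{ghost variables}, taken from an infinite supply. They
never occur in trace formulas, so $\Id$ and $\Upd_x^a$ do not constrain them. An
\emph{extended state} $u$ assigns integers to program and ghost variables, and
$\pr{u}$ is its restriction to the program variables. A \emph{run}
$\pi=u_0\cdots u_n$ is a non-empty finite sequence of extended states. Its trace
is $\pr{\pi}=\pr{u_0}\cdots\pr{u_n}$.

An \emph{assertion} is a first-order formula about a fixed number of extended
states, two unless we say otherwise. In a binary assertion, $y$ and $y'$ are the
values of a variable in the first and the second state. The composition
$Q_1;Q_2$ holds of $(u,v)$ if $Q_1(u,m)$ and $Q_2(m,v)$ for some $m$. An
\emph{$H$-run} is a run with $H(u_i,u_{i+1})$ for all $i<n$.

\begin{definition}[Sequents]
A \emph{claim} is a trace formula or a \emph{contract} $\ct{Q}$, where $Q$ is an
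assertion. An \emph{assumption} is a \emph{step invariant} $[H]$, where $H$ is an
assertion, an \emph{inclusion} $A\Rightarrow B$, or a \emph{guarded inclusion}
$A\gimp B$, where $A,B$ are claims. A \emph{sequent} $\xi\s\Gamma\vdash\Delta$
consists of a finite set $\xi$ of assumptions and finite sets $\Gamma,\Delta$ of
claims.

A sequent is \emph{plain} if it contains no contract, step invariant, or guarded
inclusion. A plain sequent is \emph{closed} if $\xi$ is empty and no recursion
variable is free in it. An empty $\xi$ is omitted.
\end{definition}

\begin{definition}[Validity of Sequents]
Under a valuation $\V$, a run $\pi=u_0\cdots u_n$ satisfies
\begin{itemize}
\item $\Phi$ if $\pr{\pi}\in\sem{\Phi}_\V$, and $\ct{Q}$ if $Q(u_0,u_n)$;
\item $[H]$ if it is an $H$-run;
\item $A\Rightarrow B$ if each of its segments that satisfies $A$ satisfies $B$;
\item $A\gimp B$ if the same holds for each of its proper segments.
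\end{itemize}
The sequent $\xi\s\Gamma\vdash\Delta$ is \emph{valid} if, under every valuation,
every run that satisfies all of $\xi$ and $\Gamma$ satisfies a member of $\Delta$.
\end{definition}

Thus $\Phi\vdash\Psi$ is valid iff $\sem{\Phi}_\V\subseteq\sem{\Psi}_\V$ for all
$\V$. In the base calculus of \cite{HH}, $\xi$ consists of triples $(X|_p,\Psi)$,
where $\Psi$ is usually a recursion variable. Validity is defined there as
$\sem{\bigwedge\Gamma}_\V\subseteq\sem{\bigvee\Delta}_\V$ for all $\V$ that
satisfy $\sem{X\land p}_\V\subseteq\sem{\Psi}_\V$ for every triple. These
sequents are a special case of plain ones.

\begin{proposition}\label{prop:embed}
A sequent of the base calculus of \cite{HH} is valid in that sense iff it is valid
in ours when each triple $(X|_p,\Psi)$ is read as $X\land p\Rightarrow\Psi$.
\end{proposition}

\begin{proof}
If $\V$ satisfies the triples, every run satisfies the inclusions. This gives
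``if''. Conversely, let $\pi$ satisfy the inclusions and $\Gamma$ under $\V$. Put
$\W(Y)=\V(Y)\cap\Seg(\pr{\pi})$ for all $Y$. By Lemma~\ref{lem:local}, each
formula has the same value on $\Seg(\pr{\pi})$ under $\V$ and $\W$. Since
$\sem{X\land p}_\W\subseteq\Seg(\pr{\pi})$, the valuation $\W$ satisfies the
triples. So $\pi$ satisfies a member of $\Delta$ under $\W$, and hence under
$\V$. \qed
\end{proof}

\begin{remark}\label{rem:inf}
Suppose there are infinitely many program variables. Those not named in a plain
sequent affect its atoms only through the requirement, in $\Id$ and $\Upd_x^a$,
that they all stay unchanged. By Lemma~\ref{lem:local}, a counterexample
consists of one trace and a valuation on its segments. On this trace the unnamed
variables jointly take finitely many values, which we can number injectively.
So replacing all of them by a single variable does not affect validity.
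\end{remark}

As in \cite{HH}, the binders of a sequent to be proved use pairwise distinct
variables, different from the free ones. We write $H_\xi$ for the conjunction of
the step invariants in $\xi$, and $\xi^+$ for $\xi$ with every $\gimp$ replaced by
$\Rightarrow$. The definitions immediately give the following property.

\begin{lemma}[Heredity]\label{lem:her}
If a run satisfies $\xi$, then all its segments satisfy $\xi$, and all its proper
segments satisfy $\xi^+$.
\end{lemma}

\subsection{Base Rules}

Side conditions of the form $\models\varphi$ are first-order. They are the only
points at which a derivation consults an oracle.

\begin{figure}[t]
\begin{gather*}
\Rule{AX}{}{\xi\s\Gamma,A\vdash A,\Delta}\qquad
\Rule{CLOSE}{}{\xi\s\Gamma\vdash\Delta}\ \
  {\textstyle\models\bigwedge C_\Gamma\to\bigvee C_\Delta}\\[7pt]
\Rule{WEAK}{\xi\s\Gamma\vdash\Delta}{\xi\s\Gamma,\Gamma'\vdash\Delta,\Delta'}\qquad
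\Rule{CUT}{\xi\s\Gamma\vdash\ct{Q},\Delta\qquad\xi\s\Gamma,\ct{Q}\vdash\Delta}
  {\xi\s\Gamma\vdash\Delta}\\[7pt]
\Rule{HYP}{\xi\s\Gamma\vdash A,\Delta\qquad\xi\s\Gamma,B\vdash\Delta}
  {\xi\s\Gamma\vdash\Delta}\ \ (A\Rightarrow B)\in\xi\\[7pt]
\Rule{INV}{}{\xi\s\emptyset\vdash\ct{K}}\ \
  \models K(u,u),\quad\models(K;H_\xi)\to K
\end{gather*}
\caption{Structural rules}
\label{fig:struct}
\end{figure}

\paragraph{Structural Rules (Fig.~\ref{fig:struct}).}
The calculus also has the four usual Gentzen rules for $\land$ and $\lor$. In
\rn{CLOSE}, $C_\Gamma$ consists of the assertions $Q$ with $\ct{Q}\in\Gamma$ and
of the state predicates in $\Gamma$, read as assertions about the first state;
likewise for $C_\Delta$. Rule \rn{CUT} applies to contracts only. Rule \rn{HYP}
cannot use a guarded inclusion. Rule \rn{INV} turns step invariants into a
contract.

\begin{figure}[t]
\begin{gather*}
\Rule{REL-L}{}{\xi\s R\vdash\ct{Q}}\ \ \models R\land H_\xi\to Q\\[7pt]
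\Rule{REL-R}{}{\xi\s\ct{Q}\vdash R}\ \
\begin{array}{l@{\quad}l}
\models\neg Q(u,u), & \models Q\land H_\xi\to R,\\
\models H_\xi\to K, & \models(K;H_\xi)\to K\land\neg Q
\end{array}\\[7pt]
\Rule{CH-L}{\xi\s\Phi_1\vdash\ct{Q_1}\qquad\xi\s\Phi_2\vdash\ct{Q_2}}
  {\xi\s\Phi_1\chop\Phi_2\vdash\ct{Q}}\ \ \models(Q_1;Q_2)\to Q\\[7pt]
\Rule{CH-R}{\xi_1\s\ct{Q_1}\vdash\Phi_1\qquad\xi_2\s\ct{Q_2}\vdash\Phi_2}
  {\xi\s\ct{Q}\vdash\Phi_1\chop\Phi_2}\ \ Q\sqsubseteq_{H_\xi}(Q_1,Q_2)
\end{gather*}
\caption{Rules for relations and chop. In \rn{CH-R}, $\xi_i$ is $\xi$. It may
instead be $\xi^+$ if $\models\neg Q_{3-i}(u,u)$.}
\label{fig:chop}
\end{figure}

\paragraph{Rules for Relations and Chop (Fig.~\ref{fig:chop}).}
A left rule bounds a formula from above by a contract, and a right rule bounds it
from below. In \rn{REL-R}, the auxiliary assertion $K$ shows that no run with two
or more steps satisfies $\ct{Q}$. Rule \rn{CH-R} has to find a position at which
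to divide the run. The existence of this position is proved with an invariant.

\begin{definition}[Splitting]\label{def:split}
We write $Q\sqsubseteq_H(Q_1,Q_2)$ if there is a ternary assertion $J$, supplied
with the rule application, such that
\begin{align}
&\models Q(u,v)\to J(u,u,v),\tag{S1}\\
&\models J(u,m,v)\land H(m,\hat m)\to
  \big(Q_1(u,m)\land Q_2(m,v)\big)\lor J(u,\hat m,v),\tag{S2}\\
&\models J(u,v,v)\to Q_1(u,v)\land Q_2(v,v).\tag{S3}
\end{align}
\end{definition}

Informally, $J(u,m,v)$ says that a suitable position lies at or after $m$. If one
piece of the run must contain a step, the other piece is a proper segment. In
that case \rn{CH-R} may remove the guards in the premise for the other piece.

\begin{example}\label{ex:split}
Let $G\equiv(x=5\to g'=g+1)\land(x\ne5\to g'=g)$, so that the ghost $g$ counts the
steps that start with $x=5$. The sequent
\[
[G]\s\ct{g'>g}\vdash\true\chop(x=5)
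\]
follows by \rn{CH-R} with $Q_1\equiv\true$, $Q_2\equiv x=5$, and
$J(u,m,v)\equiv m(g)<v(g)$. Both premises are instances of \rn{CLOSE}.
\end{example}

\subsection{Fixed Point Induction}

\begin{figure}[t]
\begin{gather*}
\Rule{FPI-L}{\xi,\,X\Rightarrow\ct{Q}\s\Phi\vdash\ct{Q}}
  {\xi\s\mu X.\Phi\vdash\ct{Q}}\\[7pt]
\Rule{FPI-R}{\xi^+,\,\ct{Q}\gimp X\s\ct{Q}\vdash\Phi\qquad
             \xi,\,\ct{Q}\gimp X\s\ct{P}\vdash\Phi}
  {\xi\s\ct{P}\vdash\mu X.\Phi}
\end{gather*}
\caption{Fixed point rules. In both, $X$ is not free in $\xi$.}
\label{fig:fpi}
\end{figure}

\paragraph{Fixed Point Rules (Fig.~\ref{fig:fpi}).}
Each rule treats a single fixed point. Rule \rn{FPI-L} is Park induction
\cite{Park69} with a contract as the invariant. Rule \rn{FPI-R} is induction on
the length of a segment. Its first premise handles the proper segments of the
current run, on which the guarded inclusions of $\xi$ are available. Its second
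premise handles the run itself. The two coincide if $P=Q$ and $\xi$ has no
guards. Neither rule restricts where $X$ occurs in $\Phi$.

\begin{theorem}[Fixed Point Induction]\label{th:fpi}
If the premises of \rn{FPI-L} or \rn{FPI-R} are valid, so is the conclusion.
\end{theorem}

\begin{proof}
Let $\pi$ satisfy $\xi$ under $\V$. Since $X$ is not free in $\xi$, this remains
true when $\V(X)$ is changed.

For \rn{FPI-L}, let $\gamma$ be the set of traces $\tau$ such that every segment
of $\pi$ with trace $\tau$ satisfies $\ct{Q}$. Under $\W=\V[X\mapsto\gamma]$,
every segment of $\pi$ satisfies $\xi$ and $X\Rightarrow\ct{Q}$. By the premise,
every segment whose trace lies in $\sem{\Phi}_\W$ satisfies $\ct{Q}$. This says
$\sem{\Phi}_\W\subseteq\gamma$, so $\sem{\mu X.\Phi}_\V\subseteq\gamma$. If $\pi$
satisfies $\mu X.\Phi$, it therefore satisfies $\ct{Q}$.

For \rn{FPI-R}, let $M=\sem{\mu X.\Phi}_\V$ and $\W=\V[X\mapsto M]$, so that
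$\sem{\Phi}_\W=M$. We show by induction on length that each proper segment $\pi'$
of $\pi$ satisfying $\ct{Q}$ has its trace in $M$. Under $\W$, the segment $\pi'$
satisfies $\xi^+$ by Lemma~\ref{lem:her}, and $\ct{Q}\gimp X$ by the induction
hypothesis. The first premise gives $\pr{\pi'}\in M$. Consequently $\pi$ satisfies
$\ct{Q}\gimp X$ under $\W$. If it also satisfies $\ct{P}$, the second premise gives
$\pr{\pi}\in M$. \qed
\end{proof}

\begin{example}\label{ex:fpi}
With $G$ from Example~\ref{ex:split} and
$Q\equiv g'\ge g\land(x\ge5\to g'>g)$, rule \rn{FPI-L} derives
$[G]\s\Phi_m\vdash\ct{Q}$. To see this, put
\[
P_d\equiv g'\ge g\land(x=5\to g'>g)\land x'=x-d .
\]
By \rn{REL-L}, $\Upd_x^{x-1}$ entails $\ct{P_1}$, and the other relations in
$\Phi_m$ entail $\ct{P_0}$. After \rn{CH-L}, the two disjuncts reduce to the true
statements $x=1\land(P_0;P_0)\to Q$ and $(P_0;P_0;P_1;P_0;Q)\to Q$.
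\end{example}

\subsection{Ghost Variables}

The last rule introduces a step invariant that describes how a new variable is
updated:
\[
\Rule{GHOST}{\xi,[G]\s\Gamma\vdash\Delta}{\xi\s\Gamma\vdash\Delta}\quad
\begin{array}{l}
g\text{ is a ghost not occurring in the conclusion},\\
\models\exists g'.\,G .
\end{array}
\]

\begin{example}
The running example $x\ge5,\,\Phi_m\vdash\true\chop(x=5)$ follows from
Examples~\ref{ex:split} and~\ref{ex:fpi} by \rn{GHOST} and cuts on $\ct{Q}$ and
$\ct{g'>g}$.
\end{example}

\begin{example}
The recursions in $\mu Y.(R\lor R\chop Y)\vdash\mu X.(R\lor X\chop R)$ are not
aligned. Introduce a ghost $t$ that counts all steps and a ghost $b$ that counts
the steps outside $R$. Put
\[
Q\equiv b'=b\land t'>t,\qquad Q_1\equiv b'=b\land t'=t+1,
\]
and cut on $\ct{Q}$. The antecedent entails $\ct{Q}$ by \rn{FPI-L}. For the
succedent, apply \rn{FPI-R} with $P=Q$ and distinguish two cases. The case $Q_1$
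yields $R$ by \rn{REL-R} with $K\equiv t'>t$. The case $Q\land t'>t+1$ yields
$X\chop R$ by \rn{CH-R} with the pair $(Q,Q_1)$ and
\[
J\equiv m(b)>v(b)\lor\big(u(b)=m(b)=v(b)\land u(t)+1<v(t)\land m(t)<v(t)\big).
\]
As $Q_1$ is irreflexive, the guard is removed in the premise $\ct{Q}\vdash X$, and
\rn{HYP} applies.
\end{example}

\begin{theorem}[Soundness]\label{th:sound}
Every sequent derivable with the rules of this section is valid.
\end{theorem}

\begin{theorem}[Relative Completeness]\label{th:closed}
Every valid closed sequent has a finite derivation with the rules of this
section, where all true first-order side conditions are accepted. The derivation
can be chosen so that:
\begin{enumerate}
\item \rn{GHOST} is applied once, at the root;
\item every trace formula in it is a subformula or a recursion variable of the
  sequent;
\item it has $O(N^2)$ distinct sequents, where $N$ is the number of subformula
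  occurrences in the sequent;
\item all its assertions are decidable if the predicates and relations of the
  sequent are.
\end{enumerate}
\end{theorem}

The proofs are in Appendices~\ref{app:sound} and~\ref{app:complete}. The ghost in
Theorem~\ref{th:closed} is a history variable $h$. Fix a computable bijection
$\lst$ from $\mathbb Z$ to the finite, possibly empty lists of states. The update
of $h$ appends the state that is being left:
\[
\Hist(u,v)\ :\Longleftrightarrow\ \lst(v(h))=\lst(u(h))\cdot\pr{u}.
\]

\section{Calculus Extensions}
\label{sec:ext}

Free recursion variables raise two new issues. First, a valuation cannot tell
equal segments at different positions apart. For instance,
$\Id\chop(X\land\Id)\vdash X\chop\Id$ is valid because the two steps of a trace
$s\,s\,s$ are the same trace. Second, an inclusion in $\xi$ may exclude a run
because of a segment that no formula in $\Gamma$ or $\Delta$ refers to.

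Fix a computable bijection $\fset$ from $\mathbb Z$ to the finite sets of traces.
For a ghost $w$, let $\In_w(u,v)$ say that there is a list $l$ with
\[
\lst(v(h))=\lst(u(h))\cdot l\qquad\text{and}\qquad l\cdot\pr{v}\in\fset(u(w)).
\]
For the endpoints of a $\Hist$-run, $l\cdot\pr{v}$ is the trace of that run.

\begin{figure}[t]
\begin{gather*}
\Rule{VAL}{\xi,\,[w'=w],\,Y\Rightarrow\ct{\In_w},\,\ct{\In_w}\Rightarrow Y
  \s\Gamma\vdash\Delta}{\xi\s\Gamma\vdash\Delta}\ \
  [\Hist]\in\xi,\ w\text{ fresh}\\[7pt]
\Rule{SEG}{\xi\s\ct{Q_i}\vdash\emptyset}{\xi\s\ct{Q}\vdash\emptyset}\ \
  Q\sqsubseteq_{H_\xi}(Q_1,Q_2),\ i\in\{1,2\}
\end{gather*}
\caption{Rules for free recursion variables and inclusions}
\label{fig:ext}
\end{figure}

\paragraph{Rules for Free Recursion Variables (Fig.~\ref{fig:ext}).}
Rule \rn{VAL} stores in a constant ghost the finitely many segments of the current
trace that belong to $Y$. It thereby makes $Y$ equivalent to a contract. Rule
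\rn{SEG} refutes a run by refuting one of two pieces into which it splits.

\begin{theorem}[Soundness and Relative Completeness of the Extended Calculus]
\label{th:open}
The calculus with \rn{VAL} and \rn{SEG} derives only valid sequents. If all true
first-order side conditions are accepted, it derives every valid plain sequent,
by a derivation with properties 1--4 of Theorem~\ref{th:closed} that applies
\rn{VAL} once for each free recursion variable.
\end{theorem}

This is proved together with Theorems~\ref{th:sound} and~\ref{th:closed} in the
appendices. By Proposition~\ref{prop:embed}, it applies to all sequents of the
base calculus of \cite{HH}. It also shows that every implication supplied by the
oracle of \cite{GH} can be derived from first-order facts.

\section{Limits of Schematic Calculi}
\label{sec:limits}

One might hope to avoid ghost variables by adding stronger induction and
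synchronization rules. We show that this cannot succeed. In this section a
\emph{judgment} is a finite expression, in any decidable syntax, whose atoms are
assertions. We require only that the closed sequents are among the judgments. So
auxiliary judgments and new connectives are allowed.

\begin{definition}[Schematic Calculus]
A \emph{schema} consists of finitely many premises, a conclusion, and a side
condition. Premises and conclusion are judgments with \emph{placeholders} of fixed
arities in place of all assertions. The side condition is a universal sentence
without equality, constants, or function symbols. Its variables range over
extended states, and its predicate symbols are placeholders, possibly additional
ones.

An \emph{instance} replaces the placeholders by assertions that make the side
condition true. A placeholder may be restricted to ghost-free assertions. A
calculus is \emph{schematic} if its inferences are the instances of a recursively
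enumerable set of schemata.
\end{definition}

No effectiveness is required for checking side conditions, so a schematic
calculus has the arithmetic oracle at its disposal.

\begin{example}\label{ex:schem}
The rules of Section~\ref{sec:calculus} other than \rn{GHOST} form a schematic
calculus, with one schema for each shape of the sequents involved. For example,
the side condition of \rn{CH-L} is
$\forall u,m,v.\ Q_1(u,m)\land Q_2(m,v)\to Q(u,v)$. Cut and Park induction for
arbitrary trace formulas are schematic too.

The base rules, the induction rule, and the rule \rn{SYNC} of \cite{HH} are
instances of sound schemata, once first-order reasoning about state predicates is
delegated to side conditions. The rules for $\Id$ and $\Upd_x^a$ use only a fact
of the form $P(s)\land R(s,s')\to P'(s')$. Case distinction needs
$p(s)\lor\overline p(s)$, the rules for $\true$ need $\true(s)$, and \rn{REL} needs
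$P(s)\land R(s,s')\to R'(s,s')$. The condition of \rn{SYNC} is a decidable
property of the shape of the formulas. We make no such claim for the contract
rules of \cite{HH}, which introduce fresh variables.
\end{example}

\begin{theorem}[Incompleteness of Schematic Calculi]\label{th:nogo}
Suppose that every closed sequent derivable in a schematic calculus is valid.
Then the calculus fails to derive some valid closed sequent $\Phi\vdash\Psi$ whose
formulas use only $\Upd_x^0$, $\Upd_x^1$, recursion variables, $\lor$, chop,
and~$\mu$.
\end{theorem}

\begin{proof}
We first collapse derivations to ones with decidable side conditions. Let
$\rho(u)$ be the extended state in which $x$ has the value $u(x)\bmod 2$ and all
other variables are $0$. For a $k$-ary assertion $\alpha$, the truth of
$\alpha(\rho(u_1),\dots,\rho(u_k))$ depends only on the parities of the $u_i(x)$.
Fix, effectively, one \emph{parity assertion} for each truth table over these
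parities, and let $\alpha^\rho$ be the one that expresses this relation.

In an instance of a schema, replace every assertion $\alpha$ by $\alpha^\rho$. The
matrix of the side condition has no equality or function symbols. Its new value at
$u_1,\dots,u_r$ is therefore its old value at $\rho(u_1),\dots,\rho(u_r)$, which is
true. So the result is again an instance, and every derivation turns into a
derivation with parity assertions only. For these, a side condition is decided by
evaluating it on the two states in the image of $\rho$. Hence the set $E$ of closed
sequents having a derivation with parity assertions only is recursively
enumerable.

Next we encode grammars. From a context-free grammar over $\{0,1\}$ without empty
productions one can compute a closed expression $e$, built from letters,
variables, union, concatenation, and $\mu$, with the same language $L(e)$. This is
done by eliminating one nonterminal at a time (see \cite[Sect.~2]{DasDe24}). For
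relations $R_0,R_1$, let $e[R_0,R_1]$ be the trace formula that has $R_a$ for the
letter $a$, $\lor$ for union, and chop for concatenation.

Say that $s_0\cdots s_n$ \emph{spells} $a_1\cdots a_n$ if $R_{a_i}(s_{i-1},s_i)$
for all $i$. Map each language to the set of traces that spell one of its words.
This map preserves arbitrary unions and takes concatenation to chop. On both
sides the operators are continuous, so least fixed points are unions of finite
iterates. By induction on $e$, the formula $e[R_0,R_1]$ thus denotes the image of
$L(e)$. If $R_0,R_1$ are disjoint, a trace spells at most one word. If moreover
every word is spelled by some trace, then
\begin{equation}\label{eq:cfg}
e[R_0,R_1]\vdash f[R_0,R_1]\text{ is valid}\quad\Longleftrightarrow\quad
L(e)\subseteq L(f).
\end{equation}
Both conditions hold for the pair $\Upd_x^0,\Upd_x^1$. They also hold for the
collapsed pair $\mathit{Ev}=(\Upd_x^0)^\rho$ and $\mathit{Od}=(\Upd_x^1)^\rho$,
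which say that $x'$ is even and that $x'$ is odd.

Assume that the calculus derives all valid sequents of the stated form. If
$L(e)\subseteq L(f)$, it derives
$e[\Upd_x^0,\Upd_x^1]\vdash f[\Upd_x^0,\Upd_x^1]$. Collapsing this derivation shows
that $e[\mathit{Ev},\mathit{Od}]\vdash f[\mathit{Ev},\mathit{Od}]$ is in $E$.
Conversely, if the latter sequent is in $E$, it is valid, and \eqref{eq:cfg} gives
$L(e)\subseteq L(f)$. So inclusion of context-free languages without the empty
word is recursively enumerable. Its complement is recursively enumerable as well,
which contradicts the undecidability of this problem \cite{BPS61}. \qed
\end{proof}

By Example~\ref{ex:schem}, Theorem~\ref{th:closed} fails without \rn{GHOST}, even
if cuts on all trace formulas are allowed. Equivalence \eqref{eq:cfg} also shows
that the valid closed sequents are not recursively enumerable. So the oracle in
Theorem~\ref{th:closed} cannot be dropped either.

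\section{Related Work}
\label{sec:related}

Heidler \& H\"ahnle \cite{HH} give the only earlier calculus for trace formula
implication that we know of. We keep their sequent format and their idea of
summarizing a fixed point by a contract. Their contracts are upper bounds used in
the antecedent. Ours are also lower bounds for the succedent, which makes
synchronization unnecessary.

Das \& De \cite{DasDe24} prove completeness of a non-wellfounded calculus for
inclusion of context-free languages given by $\mu$-expressions. From it they
recover the infinitary axiomatization of Grathwohl, Henglein \& Kozen
\cite{GHK13}. These systems have neither states nor conjunction, and their proofs
are infinite in general. Das \& De point out that undecidability excludes a
complete recursively enumerable system. Theorem~\ref{th:nogo} extends this
observation to schematic calculi with an arithmetic oracle.

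Guelev \cite{Guelev00} adds least fixed points to a duration calculus, which also
has a chop operator, and proves completeness for a class of simple formulas.
Nanjo et al.\ \cite{NUKT18} reason about event sequences in a first-order fixed
point logic, eliminating fixed points by invariants and well-founded relations.
There, sequences are values of the logic. Trace formulas have no terms for traces
or positions.

Several of our tools are classical. Relative completeness is due to Cook
\cite{Cook78}, and our canonical contracts play the role of Gorelick's most
general formulas \cite{Gorelick75}. History variables as a means to completeness
go back to work on parallel programs \cite{Owicki75}. Guarded inclusions follow
the pattern of L\"ob induction with Nakano's modality \cite{Nakano00}. Reading a
grammar as a fixed point definition on pairs of positions, as in
Lemma~\ref{lem:local}, is familiar from Rounds \cite{Rounds88} and from the parsing
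of conjunctive grammars \cite{Okhotin01}.

\section{Conclusion}
\label{sec:concl}

Implication between trace formulas over finite traces has a sound, finitary
sequent calculus that is complete relative to first-order arithmetic. The two
obstacles named in \cite{HH} are overcome by comparing each formula with a contract
and by letting a ghost variable record what happens between the endpoints of a
run. No sound schematic calculus achieves the same.

As with Cook's theorem, the assertions in the completeness proof use arithmetic
coding and are not meant to be written by hand. In our examples, counters are
enough. It remains to find large classes of implications for which simple ghosts
and contracts can be inferred automatically. Infinite traces are not covered,
since contracts need a last state and \rn{FPI-R} uses induction on length.

\appendix

\section{Proofs of Soundness}
\label{app:sound}

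\subsection{A Lemma on Splitting}

\begin{lemma}\label{lem:splitsound}
Let $Q\sqsubseteq_H(Q_1,Q_2)$, and let $u_0\cdots u_n$ be an $H$-run with
$Q(u_0,u_n)$. Then $Q_1(u_0,u_k)$ and $Q_2(u_k,u_n)$ for some $k\le n$.
\end{lemma}

\begin{proof}
Suppose that no $k<n$ qualifies. By (S1), (S2), and induction on $k$, we have
$J(u_0,u_k,u_n)$ for all $k\le n$. By (S3), $k=n$ qualifies. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{th:sound} and of Soundness in Theorem~\ref{th:open}}

\begin{proof}
We check that each rule preserves validity. This is immediate for \rn{AX},
\rn{CLOSE}, \rn{WEAK}, \rn{CUT}, and the rules for $\land$ and $\lor$. The fixed
point rules are covered by Theorem~\ref{th:fpi}. For the other rules, let
$\pi=u_0\cdots u_n$ satisfy the assumptions and the antecedent of the conclusion
under $\V$. In particular, $\pi$ is an $H_\xi$-run.

\smallskip\noindent(\rn{HYP}).
If $\pi$ satisfies no member of $\Delta$, it satisfies $A$ by the first premise.
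Being a segment of itself, it satisfies $B$. This contradicts the second premise.

\smallskip\noindent(\rn{INV}).
$K(u_0,u_i)$ holds for all $i\le n$ by induction on $i$.

\smallskip\noindent(\rn{REL-L}).
Here $n=1$, and $R\land H_\xi$ holds of $(u_0,u_1)$. So $Q$ does.

\smallskip\noindent(\rn{REL-R}).
As $Q$ is irreflexive, $n\ge1$. By induction, $K(u_0,u_i)$ holds for
$1\le i\le n$. If $n\ge2$, then $K(u_0,u_{n-1})$ and $H_\xi(u_{n-1},u_n)$ give
$\neg Q(u_0,u_n)$, a contradiction. So $n=1$, and $Q\land H_\xi$ yields $R$.

\smallskip\noindent(\rn{CH-L}).
For some $k$, the segments $u_0\cdots u_k$ and $u_k\cdots u_n$ satisfy $\Phi_1$ and
$\Phi_2$. Both satisfy $\xi$ by Lemma~\ref{lem:her}. The premises give
$Q_1(u_0,u_k)$ and $Q_2(u_k,u_n)$, hence $Q(u_0,u_n)$.

\smallskip\noindent(\rn{CH-R}).
Take $k$ from Lemma~\ref{lem:splitsound}. If $Q_2$ is irreflexive, then $k<n$ and
$u_0\cdots u_k$ is proper. If $Q_1$ is irreflexive, then $k>0$ and $u_k\cdots u_n$
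is proper. By Lemma~\ref{lem:her}, the two segments satisfy $\xi_1$ and $\xi_2$ in
every case. By the premises they satisfy $\Phi_1$ and $\Phi_2$.

\smallskip\noindent(\rn{GHOST}).
For $i=1,\dots,n$ in turn, change the value of $g$ in $u_i$ so that
$G(u_{i-1},u_i)$ holds. The side condition makes this possible. The new run
satisfies $[G]$. It has the same trace as $\pi$, and $g$ does not occur in the
conclusion. So the two runs satisfy the same members of $\xi$, $\Gamma$, and
$\Delta$. Now apply the premise to the new run.

\smallskip\noindent(\rn{VAL}).
In every state of $\pi$, set $w$ to the code of $\V(Y)\cap\Seg(\pr{\pi})$. The new
run is a $\Hist$-run, so $\In_w$ holds of the endpoints of a segment iff the trace
of the segment is in $\V(Y)$. Thus the three new assumptions are satisfied. We
conclude as for \rn{GHOST}.

\smallskip\noindent(\rn{SEG}).
By Lemmas~\ref{lem:splitsound} and~\ref{lem:her}, some segment of $\pi$ satisfies
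$\xi$ and $\ct{Q_i}$. This contradicts the premise, so $\pi$ does not exist. \qed
\end{proof}

\section{Proofs of Completeness}
\label{app:complete}

We prove Theorem~\ref{th:closed} and the completeness part of
Theorem~\ref{th:open} together. Fix a valid plain sequent
$\xi\s\Gamma\vdash\Delta$. Below, \emph{subformula} means a subformula occurrence
in $\xi$, $\Gamma$, or $\Delta$. For a subformula $\Phi$, let $\Bd(\Phi)$ be the set
of variables of the binders that properly enclose it.

We often use the following derived rule, in which $\Gamma_i\subseteq\Gamma'$ and
$\Delta_j\subseteq\Delta'$:
\[
\Rule{CONS}{\xi'\s\Gamma_i\vdash\ct{P_i}\ \ (1\le i\le k)\qquad
            \xi'\s\ct{Q_j}\vdash\Delta_j\ \ (1\le j\le l)}
           {\xi'\s\Gamma'\vdash\Delta'}
\]
Its side condition is $\models\bigwedge C_{\Gamma'}\land\bigwedge_iP_i\to
\bigvee_jQ_j\lor\bigvee C_{\Delta'}$. To derive it, cut on each $\ct{P_i}$ and
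each $\ct{Q_j}$ in turn. One branch of each cut follows from a premise by
\rn{WEAK}, and the last remaining sequent is an instance of \rn{CLOSE}.

\subsection{Canonical Contracts}

Working upwards from the root, apply \rn{GHOST} with the variable $h$ and the
assertion $\Hist$. Its side condition holds because $\lst$ is surjective. Then
apply \rn{VAL} to each free recursion variable $Y$, with a ghost $w_Y$. It remains
to derive $\xi_0\s\Gamma\vdash\Delta$, where $\xi_0$ is $\xi$ together with the
assumptions just added. No further step invariant will be introduced. Thus all
side conditions below refer to
\[
H\equiv\Hist\land\textstyle\bigwedge_Y w_Y'=w_Y .
\]
No other ghost will occur, so we restrict extended states to the program
variables, $h$, and the $w_Y$.

\begin{lemma}[Unique Runs]\label{lem:unique}
There is at most one $H$-run from $u$ to $v$. One can decide from $u$ and $v$
whether it exists, and compute it if it does.
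\end{lemma}

\begin{proof}
If $u_0\cdots u_n$ is such a run, then
$\lst(v(h))=\lst(u(h))\cdot\pr{u_0}\cdots\pr{u_{n-1}}$. This determines $n$ and the
program variables in $u_0,\dots,u_{n-1}$, and $u_n=v$. The values of $h$ are then
determined because $\lst$ is injective, and the $w_Y$ are constant. The single
candidate can be computed and checked. \qed
\end{proof}

Let $T(u,v)$ say that this run exists, and let $\sigma(u,v)$ be its trace. By
uniqueness, the run has no step iff $u=v$. Also, if $T(u,m)$ and $T(m,v)$, then the
run from $u$ to $v$ is obtained by joining these two runs at $m$.

\begin{lemma}[Compositions Split]\label{lem:splitcomplete}
If $Q_1$ and $Q_2$ are assertions that imply $T$, then
$(Q_1;Q_2)\sqsubseteq_H(Q_1,Q_2)$. Both $Q_1;Q_2$ and the witness $J$ are decidable
with oracles for $Q_1$ and $Q_2$.
\end{lemma}

\begin{proof}
Let $J(u,m,v)$ say that every $H$-run from $m$ to $v$ contains a state $k$ with
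$Q_1(u,k)\land Q_2(k,v)$. By Lemma~\ref{lem:unique}, this is decidable relative to
$Q_1,Q_2$, and so it is first-order definable.

If $Q_1(u,k)$ and $Q_2(k,v)$, the unique run from $u$ to $v$ passes through $k$.
This proves (S1), and shows that $Q_1;Q_2$ is decided by a search along that run.
For (S2), assume $J(u,m,v)$ and $H(m,\hat m)$, and suppose that $k=m$ does not
qualify. An $H$-run from $\hat m$ to $v$ becomes an $H$-run from $m$ to $v$ when $m$
is prepended. So it contains a qualifying state, and $J(u,\hat m,v)$ holds. For
(S3), consider the one-state run $v$. \qed
\end{proof}

To each extended state $u$ we attach a valuation $\V_u$. For a free variable $Y$,
put $\V_u(Y)=\fset(u(w_Y))$. For the subformulas $\mu X.\Phi$, from the outermost
to the innermost, put $\V_u(X)=\sem{\mu X.\Phi}_{\V_u}$. The right-hand side
depends only on values already defined. All other variables are mapped to
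$\emptyset$. The valuation $\V_u$ is the same at all states of an $H$-run, and for
each subformula $\mu X.\Phi$ the fixed point property gives
\begin{equation}\label{eq:fix}
\V_u(X)=\sem{\mu X.\Phi}_{\V_u}=\sem{\Phi}_{\V_u}.
\end{equation}

While the inclusion for a variable is guarded, it cannot be applied to the whole
current trace. To account for this, let $\V^{D,\sigma}$ be the valuation obtained
from $\V$ by removing the trace $\sigma$ from $\V(X)$ for every $X\in D$. All
segments of a proper segment of $\sigma$ are shorter than $\sigma$. So
Lemma~\ref{lem:local} gives
\begin{equation}\label{eq:proper}
\tau\in\sem{\Phi}_{\V^{D,\sigma}}\iff\tau\in\sem{\Phi}_{\V}
\qquad\text{for every proper segment $\tau$ of $\sigma$.}
\end{equation}

\begin{definition}[Canonical Contracts]
Let $\Phi$ be a subformula or a recursion variable of the sequent, and let $D$ be a
set of bound variables. Then
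\[
Q_\Phi^D(u,v)\ :\Longleftrightarrow\ T(u,v)\text{ and }
\sigma\in\sem{\Phi}_{\V_u^{D,\sigma}}\text{ for }\sigma=\sigma(u,v).
\]
We write $Q_\Phi$ for $Q_\Phi^\emptyset$.
\end{definition}

These relations are decidable with oracles for the predicates and relations of the
sequent. Indeed, compute $\sigma$ by Lemma~\ref{lem:unique}. Then use
Lemma~\ref{lem:local} to compute the sets $\V_u(X)\cap\Seg(\sigma)$ from the
outermost binder inwards, and finally to evaluate $\Phi$. Hence the relations are
first-order definable, and we fix a defining assertion for each. By
\eqref{eq:fix}, we may use the same assertion for $Q_X$, $Q_{\mu X.\Phi}$, and
$Q_\Phi$ whenever $\mu X.\Phi$ is a subformula.

\subsection{Formulas Entail Their Contracts}

\begin{lemma}\label{lem:left}
For every subformula $\Phi$, the following sequent is derivable:
\[
\xi_0\cup\{X\Rightarrow\ct{Q_X}\mid X\in\Bd(\Phi)\}\ \s\ \Phi\vdash\ct{Q_\Phi}.
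\]
\end{lemma}

\begin{proof}
We use induction on $\Phi$ and omit the assumptions from the notation. Note that
\rn{INV} derives $\emptyset\vdash\ct{T}$.

\smallskip\noindent(Case $p$).
Use \rn{CONS} with $\models p\land T\to Q_p$.

\smallskip\noindent(Case $R$).
If $H(u,v)$, the run from $u$ to $v$ is $u\,v$. So $\models R\land H\to Q_R$, and
\rn{REL-L} applies.

\smallskip\noindent(Case of a variable).
For $X\in\Bd(\Phi)$, use \rn{HYP} and \rn{AX}. For a free variable $Y$, these rules
give $Y\vdash\ct{\In_{w_Y}}$. Then use \rn{CONS} with
$\models T\land\In_{w_Y}\to Q_Y$.

\smallskip\noindent(Cases $\Phi_1\land\Phi_2$ and $\Phi_1\lor\Phi_2$).
$Q_\Phi$ is equivalent to $Q_{\Phi_1}\land Q_{\Phi_2}$ and to
$Q_{\Phi_1}\lor Q_{\Phi_2}$, respectively. Use the left Gentzen rule, \rn{CONS},
and the induction hypothesis.

\smallskip\noindent(Case $\Phi_1\chop\Phi_2$).
Suppose $Q_{\Phi_1}(u,m)$ and $Q_{\Phi_2}(m,v)$. Then $\V_m=\V_u$, and
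$\sigma(u,v)$ is $\sigma(u,m)$ chopped with $\sigma(m,v)$. So $Q_\Phi(u,v)$ holds.
Apply \rn{CH-L} to the induction hypotheses.

\smallskip\noindent(Case $\mu X.\Phi_1$).
By the naming convention, $X$ is not free in the assumptions. Since
$Q_\Phi=Q_X=Q_{\Phi_1}$, the induction hypothesis for $\Phi_1$ is the premise of
\rn{FPI-L}. \qed
\end{proof}

\subsection{Contracts Entail Their Formulas}

For a subformula $\Phi$ and $D\subseteq\Bd(\Phi)$, put
\[
\xi(\Phi,D)=\xi_0\cup\{\ct{Q_X}\Rightarrow X\mid X\in\Bd(\Phi)\setminus D\}
\cup\{\ct{Q_X}\gimp X\mid X\in D\}.
\]
Since $\xi_0$ has no guards, $\xi(\Phi,D)^+=\xi(\Phi,\emptyset)$.

\begin{lemma}\label{lem:right}
For every subformula $\Phi$ and every $D\subseteq\Bd(\Phi)$, the sequent
$\xi(\Phi,D)\s\ct{Q_\Phi^D}\vdash\Phi$ is derivable.
\end{lemma}

\begin{proof}
We use induction on $\Phi$, for all $D$ at once.

\smallskip\noindent(Case $p$).
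$Q_p^D$ implies $p$, so \rn{CLOSE} applies.

\smallskip\noindent(Case $R$).
Use \rn{REL-R}, with $K(u,v)$ saying that $T(u,v)$ and $u\ne v$. The assertion
$Q_R^D$ says that the run from $u$ to $v$ has exactly one step and that this step is
in $R$. So it is irreflexive and implies $R$. Moreover $H$ implies $K$. If $K;H$
holds, the run has at least two steps, which gives $K\land\neg Q_R^D$.

\smallskip\noindent(Case of a variable).
If $X\in D$, then $Q_X^D$ is unsatisfiable, and \rn{CLOSE} applies. If
$X\in\Bd(\Phi)\setminus D$, then $Q_X^D$ implies $Q_X$. If $Y$ is free, then
$Q_Y^D$ implies $\In_{w_Y}$. In the last two cases the required inclusion is
unguarded, and \rn{CONS}, \rn{HYP}, and \rn{AX} finish the derivation.

\smallskip\noindent(Cases $\Phi_1\land\Phi_2$ and $\Phi_1\lor\Phi_2$).
$Q_\Phi^D$ is equivalent to $Q_{\Phi_1}^D\land Q_{\Phi_2}^D$ and to
$Q_{\Phi_1}^D\lor Q_{\Phi_2}^D$, respectively. Use the right Gentzen rule,
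\rn{CONS}, and the induction hypothesis.

\smallskip\noindent(Case $\Phi_1\chop\Phi_2$).
We distinguish which of the two pieces contain a step. Let $Z_0(u,v)$ say $u=v$, and
let $Z_1$ be its negation. Put $D_0=D$ and $D_1=\emptyset$. For $a,b\in\{0,1\}$,
define
\[
P^1_{ab}\equiv Q_{\Phi_1}^{D_b}\land Z_a,\qquad
P^2_{ab}\equiv Q_{\Phi_2}^{D_a}\land Z_b .
\]
We claim that $\models Q_\Phi^D\to\bigvee_{a,b}(P^1_{ab};P^2_{ab})$. Suppose
$Q_\Phi^D(u,v)$, and let $\sigma=\sigma(u,v)$. The run contains a state $m$ such that
$\sigma(u,m)$ and $\sigma(m,v)$ belong to $\Phi_1$ and $\Phi_2$ under
$\V_u^{D,\sigma}$. Choose $a,b$ with $Z_a(u,m)$ and $Z_b(m,v)$. If $b=0$, then
$\sigma(u,m)=\sigma$, so $Q_{\Phi_1}^D(u,m)$. If $b=1$, then $\sigma(u,m)$ is a
proper segment of $\sigma$, so $Q_{\Phi_1}^\emptyset(u,m)$ by \eqref{eq:proper}.
Thus $P^1_{ab}(u,m)$ holds. The symmetric argument, with $\V_m=\V_u$, gives
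$P^2_{ab}(m,v)$. This proves the claim.

By \rn{CONS}, it suffices to derive
$\xi(\Phi,D)\s\ct{P^1_{ab};P^2_{ab}}\vdash\Phi$ for each $a,b$. Apply \rn{CH-R},
whose splitting condition holds by Lemma~\ref{lem:splitcomplete}. If $b=1$, then
$P^2_{ab}$ is irreflexive, and we remove the guards in the first premise. If $a=1$,
we likewise remove them in the second. The premises are then
\[
\xi(\Phi_1,D_b)\s\ct{P^1_{ab}}\vdash\Phi_1\qquad\text{and}\qquad
\xi(\Phi_2,D_a)\s\ct{P^2_{ab}}\vdash\Phi_2 .
\]
They follow from the induction hypothesis by \rn{CONS}.

\smallskip\noindent(Case $\mu X.\Phi_1$).
Apply \rn{FPI-R} with $P=Q_\Phi^D$ and $Q=Q_X=Q_\Phi^\emptyset$. Its premises are
\[
\xi(\Phi_1,F\cup\{X\})\s\ct{Q_\Phi^F}\vdash\Phi_1
\qquad\text{for }F=\emptyset\text{ and }F=D .
\]
By \rn{CONS} and the induction hypothesis, it suffices to show
$\models Q_\Phi^F\to Q_{\Phi_1}^{F\cup\{X\}}$. Suppose $Q_\Phi^F(u,v)$. Put
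$\sigma=\sigma(u,v)$, $\W=\V_u^{F,\sigma}$, and $M=\sem{\Phi}_\W$. Then
$\sigma\in M$, and Lemma~\ref{lem:self} gives
\[
\sigma\in\sem{\Phi_1}_{\W[X\mapsto M\setminus\{\sigma\}]} .
\]
By \eqref{eq:proper} and \eqref{eq:fix}, the sets $M$ and $\V_u(X)$ contain the same
proper segments of $\sigma$. So the valuations
$\W[X\mapsto M\setminus\{\sigma\}]$ and $\V_u^{F\cup\{X\},\sigma}$ agree on
$\Seg(\sigma)$. Lemma~\ref{lem:local} now gives
$Q_{\Phi_1}^{F\cup\{X\}}(u,v)$. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{th:closed} and of Completeness in Theorem~\ref{th:open}}

\begin{proof}
Let $\Phi$ be a member of $\Gamma$ or $\Delta$, or one side of an inclusion in $\xi$.
Then $\Bd(\Phi)=\emptyset$, and Lemmas~\ref{lem:left} and~\ref{lem:right} derive
\begin{equation}\label{eq:both}
\xi_0\s\Phi\vdash\ct{Q_\Phi}\qquad\text{and}\qquad\xi_0\s\ct{Q_\Phi}\vdash\Phi .
\end{equation}

For an inclusion $\alpha=(\Phi\Rightarrow\Psi)$ in $\xi$, put
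$N_\alpha\equiv Q_\Phi\land\neg Q_\Psi$. From \eqref{eq:both}, \rn{CONS} derives
$\xi_0\s\ct{N_\alpha}\vdash\Phi$ and $\xi_0\s\ct{N_\alpha},\Psi\vdash\emptyset$.
Then \rn{HYP} gives $\xi_0\s\ct{N_\alpha}\vdash\emptyset$. The assertions $N_\alpha$
and $N_\alpha;T$ imply $T$. So Lemma~\ref{lem:splitcomplete} and two applications of
\rn{SEG} give
\begin{equation}\label{eq:viol}
\xi_0\s\ct{T;(N_\alpha;T)}\vdash\emptyset .
\end{equation}

Validity of the sequent is used only for the following first-order statement:
\begin{equation}\label{eq:final}
\models\ T\land\bigwedge_{\Phi\in\Gamma}Q_\Phi\ \to\
\bigvee_{\Psi\in\Delta}Q_\Psi\ \lor\ \bigvee_{\alpha\in\xi}\big(T;(N_\alpha;T)\big).
\end{equation}
To prove it, let $(u,v)$ satisfy the left-hand side, and let $\pi=u_0\cdots u_n$ be
the $H$-run from $u$ to $v$. It satisfies $\Gamma$ under $\V_u$. If it violates some
$\alpha\in\xi$ on a segment $u_i\cdots u_j$, then $T(u,u_i)$, $N_\alpha(u_i,u_j)$,
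and $T(u_j,v)$ hold. Otherwise $\pi$ satisfies $\xi$. By validity it then satisfies
some $\Psi\in\Delta$, which means $Q_\Psi(u,v)$.

Now apply \rn{CONS} with the side condition \eqref{eq:final}. Its premises are
$\xi_0\s\emptyset\vdash\ct{T}$, given by \rn{INV}, and instances of \eqref{eq:both}
and \eqref{eq:viol}. This derives $\xi_0\s\Gamma\vdash\Delta$, as required. For a
closed sequent, neither \rn{VAL} nor \rn{SEG} has been used.

Properties 1 and 2 are evident from the construction. For property 3, consider the
sets $D$ that arise in Lemma~\ref{lem:right}. They start out empty. On passing to an
immediate subformula, $D$ is kept or emptied, and at a binder the bound variable is
then added. So $D$ always consists of the $k$ innermost variables of $\Bd(\Phi)$ for
some $k$. At most $N(N+1)$ pairs $(\Phi,D)$ occur, and each contributes a bounded
number of sequents. The rest of the derivation contributes $O(N)$ sequents.

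For property 4, every assertion used is obtained from the predicates and relations of
the sequent, equalities, $\Hist$, $\In_{w_Y}$, $T$, and the $Q_\Phi^D$, by Boolean
operations and the constructions of Lemma~\ref{lem:splitcomplete}. All of these are
decidable when the predicates and relations of the sequent are. \qed
\end{proof}

\end{document}
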